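\documentclass[letterpaper,11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\begin{document}
\title{A Short Proof of the Spherical Procrustes Approximation Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Density-robust spherical coordinates are built by aligning and averaging several sphere-valued maps. Nordwald, Garc\'ia-Redondo, and Monod justify doing this in Euclidean space. They prove that, up to an isometry, the projected Euclidean Procrustes centroid lies within $(1+\pi)\sqrt{L^*}$ of the spherical one, where $L^*$ is the optimal spherical loss. Their proof imports a lemma about points inside a disc and combines it with Minkowski's inequality for distances between orbits. In this paper, we give a self-contained proof that needs neither. We average one inequality for three unit vectors and use $r^2\le r$ for $r\in[0,1]$. This yields the smaller constant $\sqrt{2+\pi^2}$. As a by-product, the projected Euclidean solution has spherical loss at most $\frac{\pi^2}{2}L^*$, and we show that this factor is optimal.
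\end{abstract}

\section{Introduction}
\label{sec:intro}

Persistent cohomology turns topological features of a data set into coordinates with values in a circle~\cite{desilva} or a sphere~\cite{schonsheck}. To keep uneven sampling from distorting these coordinates, one can compute them on several nearly uniform subsamples, and then align and average the results. Blumberg, Carri\`ere, Fung, and Mandell~\cite{blumberg} developed this strategy for $S^1$, and Nordwald, Garc\'ia-Redondo, and Monod~\cite{nordwald} carried it over to $S^2$.

The alignment step is a Procrustes problem for the geodesic distance. Both works initialize it by solving a Euclidean relaxation and normalizing the centroid. The main theorem of~\cite{nordwald} bounds the error of this initialization, following the circular argument of~\cite[Proposition~4.4]{blumberg}. The difficulty is that the Euclidean centroid lies inside the ball, and normalization may move it a long way. The existing proofs control this movement separately for each data point, by means of a geometric lemma.

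In this paper, we avoid that estimate. We bound the squared distance to the normalized centroid by an \emph{affine} function of the data point. Averaging then replaces the data by their mean, which is the Euclidean centroid itself. If this mean has length $r$, all that remains is to compare $1-r$ with $1-r^2$.

\paragraph{Contributions.}
The main contribution is a short proof of \cite[Theorem~3.4]{nordwald}, under the same hypotheses and with a smaller constant. As a supplement, we determine the worst-case ratio between the spherical loss of the Euclidean initialization and the optimal spherical loss.

\paragraph{Outline.}
Section~\ref{sec:background} fixes notation and discusses earlier work. Section~\ref{sec:proof} contains the whole proof. Section~\ref{sec:sharp}, which the proof does not use, gives the sharp bound on the loss. Section~\ref{sec:conclusion} describes scope and limitations.

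\section{Background}
\label{sec:background}

We first define the two alignment problems (Section~\ref{sec:problems}), and then recall the known guarantee and its proof (Section~\ref{sec:earlier}).

\subsection{Spherical and Euclidean Procrustes Problems}
\label{sec:problems}

Write $d(x,y)=\arccos\langle x,y\rangle$ for the geodesic distance on $S^2\subset\mathbb R^3$. A \emph{configuration} is a map $\{1,\dots,n\}\to S^2$. The group $O(3)$ acts pointwise on configurations and preserves the product metric
\[
d_{(S^2)^n}(A,B)=\Bigl(\sum_{j=1}^n d\bigl(A(j),B(j)\bigr)^2\Bigr)^{1/2}.
\]

\begin{definition}[Procrustes problems]
Fix configurations $\Phi_1,\dots,\Phi_M$. For a tuple $R=(R_1,\dots,R_M)$ of orthogonal matrices and a centroid $\Xi$, set
\[
L(R,\Xi)=\frac1M\sum_{i=1}^M\sum_{j=1}^n d\bigl(R_i\Phi_i(j),\Xi(j)\bigr)^2,
\qquad
E(R,\Xi)=\frac1M\sum_{i=1}^M\sum_{j=1}^n \|R_i\Phi_i(j)-\Xi(j)\|^2 .
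\]
The \emph{spherical problem} is to minimize $L$ over $SO(3)^M\times(S^2)^n$. The \emph{Euclidean problem} is to minimize $E$ over $O(3)^M\times(\mathbb R^3)^n$.
\end{definition}

Throughout, $(g,\Theta)$ is any solution of the spherical problem, $L^*=L(g,\Theta)$, and $(g',\Psi)$ is any solution of the Euclidean problem. The \emph{projection} $\Theta'$ of $\Psi$ is given by $\Theta'(j)=\Psi(j)/\|\Psi(j)\|$. If $\Psi(j)=0$, then $\Theta'(j)$ may be any unit vector. In both cases $\langle\Psi(j),\Theta'(j)\rangle=\|\Psi(j)\|$.

\subsection{Existing Approximation Guarantees}
\label{sec:earlier}

The result to be reproved is the following.

\begin{theorem}[Euclidean approximation {\cite[Theorem~3.4]{nordwald}}]
\label{thm:known}
With the notation above,
\[
\inf_{h\in O(3)} d_{(S^2)^n}(h\Theta,\Theta')\le(1+\pi)\sqrt{L^*}.
\]
\end{theorem}

\paragraph{The earlier proof.}
The argument in~\cite{nordwald} rests on the estimate
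\begin{equation}
\label{eq:old}
d(x,y)\le\pi\|x-ry\|\qquad(x,y\in S^2,\ 0\le r\le1),
\end{equation}
which is obtained by restricting to a great circle and citing \cite[Lemma~4.3]{blumberg}. This estimate is inserted into a triangle inequality between $O(3)$-orbits, once for each $\Phi_i$. Minkowski's inequality in $\mathbb R^M$ then combines the $M$ bounds.

We keep two ideas from~\cite{blumberg,nordwald}: the centroids are compared through the data, and the optimal Euclidean loss is at most $L^*$. We dispense with \eqref{eq:old}, the reduction to the circle, the orbit distances, and Minkowski's inequality. Note that the constant in \eqref{eq:old} is attained at $r=0$ and $y=-x$, so the improvement below could not come from a better proof of that estimate.

\paragraph{Projected means.}
For unit vectors whose mean has length $r$, the quantities $1-r$ and $1-r^2$ are classical measures of dispersion in directional statistics~\cite{mardia}, and the identities for them used below are standard. The normalized mean is known as the \emph{extrinsic mean}; see \cite[Section~3]{bhattacharya}. Mataigne, Absil, and Miolane~\cite{mataigne} use two-sided bounds on the geodesic distance to compare the loss of such a mean with that of the Riemannian barycenter. No result of these works is assumed here.

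\section{Approximation by Averaging}
\label{sec:proof}

Since $2+\pi^2<(1+\pi)^2$, the next statement contains Theorem~\ref{thm:known}.

\begin{theorem}[Distance between the centroids]
\label{thm:main}
For at least one of the matrices $h_i=g_i'g_i^{-1}\in O(3)$, $1\le i\le M$, we have
\[
d_{(S^2)^n}(h_i\Theta,\Theta')^2\le(2+\pi^2)\,L^*.
\]
\end{theorem}

\begin{proof}
An arc of length $\theta\in[0,\pi]$ has chord $2\sin(\theta/2)$, which lies between $2\theta/\pi$ and $\theta$ by concavity of the sine. Thus, for unit vectors $x$ and $v$,
\begin{equation}
\label{eq:chord}
\|x-v\|^2\le d(x,v)^2\le\tfrac{\pi^2}{4}\|x-v\|^2=\tfrac{\pi^2}{2}\bigl(1-\langle x,v\rangle\bigr).
\end{equation}

The point $\Psi(j)$ minimizes the sum of squared distances to the unit vectors $g_i'\Phi_i(j)$, so it is their mean. Hence $r_j=\|\Psi(j)\|\le1$, and their mean squared distance to $\Psi(j)$ is $1-r_j^2$. Using $r_j^2\le r_j$, the optimality of $(g',\Psi)$, and the first inequality in \eqref{eq:chord}, we get
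\begin{equation}
\label{eq:mean}
\sum_{j}(1-r_j)\le\sum_{j}(1-r_j^2)=E(g',\Psi)\le E(g,\Theta)\le L^*.
\end{equation}

For any unit vectors $u,x,v$, the triangle inequality and \eqref{eq:chord} give
\[
d(u,v)^2\le2d(u,x)^2+2d(x,v)^2\le2d(u,x)^2+\pi^2\bigl(1-\langle x,v\rangle\bigr).
\]
Take $u=h_i\Theta(j)$, $x=g_i'\Phi_i(j)$, and $v=\Theta'(j)$. Then $d(u,x)=d(\Theta(j),g_i\Phi_i(j))$ because $h_i$ is an isometry, and the average of $\langle x,v\rangle$ over $i$ is $\langle\Psi(j),\Theta'(j)\rangle=r_j$. Summing over $j$, averaging over $i$, and applying \eqref{eq:mean} yields
\[
\frac1M\sum_{i}d_{(S^2)^n}(h_i\Theta,\Theta')^2\le2L^*+\pi^2\sum_j(1-r_j)\le(2+\pi^2)L^*.
\]
Some term is at most the average, which proves the theorem.
\end{proof}

\section{Loss of the Euclidean Initialization}
\label{sec:sharp}

This section shows that \eqref{eq:mean} also controls the spherical loss of the pair $(g',\Theta')$, and that it does so with the best possible constant. For comparison, squaring and summing \eqref{eq:old} gives $L(g',\Theta')\le\pi^2L^*$.

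\begin{corollary}[Loss guarantee]
\label{cor:loss}
We have $L(g',\Theta')\le\frac{\pi^2}{2}L^*$. Consequently,
\[
\min_i d_{(S^2)^n}(h_i\Theta,\Theta')\le\Bigl(1+\frac{\pi}{\sqrt2}\Bigr)\sqrt{L^*}.
\]
\end{corollary}

\begin{proof}
Apply \eqref{eq:chord} with $x=g_i'\Phi_i(j)$ and $v=\Theta'(j)$. Summing and averaging as before gives $L(g',\Theta')\le\frac{\pi^2}{2}\sum_j(1-r_j)\le\frac{\pi^2}{2}L^*$. By the triangle and Cauchy--Schwarz inequalities, the stated minimum is at most
\[
\frac1M\sum_i\Bigl(d_{(S^2)^n}(\Theta,g_i\Phi_i)+d_{(S^2)^n}(g_i'\Phi_i,\Theta')\Bigr)\le\sqrt{L^*}+\sqrt{L(g',\Theta')}.\qedhere
\]
\end{proof}

The worst case occurs when the Euclidean alignment trades many small errors for one antipodal error.

\begin{proposition}[Sharpness]
No constant $C<\pi^2/2$ satisfies $L(g',\Theta')\le CL^*$ for all inputs and all Euclidean solutions.
\end{proposition}

\begin{proof}
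Let $k\ge2$ and $M=n=2k+1$. Choose $t\in(0,\pi/2)$ with $\sin^2t=1/(2k-1)$, and put $s=\sin t$ and $c=\cos t$. The input consists of $k+1$ copies of $A$ and $k$ copies of $B$, where
\[
\begin{array}{c|ccc}
 & j=1 & 2\le j\le k+1 & k+2\le j\le 2k+1\\ \hline
A(j) & (1,0,0) & (s,c,0) & (s,-c,0)\\
B(j) & (1,0,0) & (-s,c,0) & (-s,-c,0)\\
\Xi(j) & (1,0,0) & (0,1,0) & (0,-1,0).
\end{array}
\]
The identity rotations and the centroid $\Xi$ show that $L^*\le2kt^2$.

For $Q\in O(3)$ we have
\[
\sum_j\langle A(j),QB(j)\rangle=(1-2ks^2)\,Q_{11}+2kc^2\,Q_{22}.
\]
Since $2ks^2>1$, this is maximized by $Q_0=\operatorname{diag}(-1,1,-1)$. When the centroid is the mean, the Euclidean loss equals
\[
\frac1{M^2}\sum_{i<l}\sum_j\|R_i\Phi_i(j)-R_l\Phi_l(j)\|^2.
\]
Fixing each copy of $A$ and applying $Q_0$ to each copy of $B$ minimizes the contribution of every pair $i<l$ simultaneously. This choice therefore gives a Euclidean solution $(g',\Psi)$.

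The configuration $Q_0B$ agrees with $A$ except at $j=1$, where the two are antipodal. Hence $\Psi(1)=A(1)/M$ and $\Psi(j)=A(j)$ for $j>1$. It follows that $\Theta'=A$ and $L(g',\Theta')=k\pi^2/(2k+1)$. As $k\to\infty$, this tends to $\pi^2/2$, while $2kt^2\to1$.
\end{proof}

\section{Conclusion}
\label{sec:conclusion}

Once the Euclidean centroid is treated as a mean, the approximation theorem of~\cite{nordwald} follows from the comparison of chords with arcs, the triangle inequality, and $r^2\le r$. The proof of Theorem~\ref{thm:main} uses neither the dimension nor the sign of $\det g_i$. It therefore applies unchanged to every sphere $S^m$ with $m\ge1$, with or without reflections in the spherical problem. This includes the circular setting of~\cite{blumberg}.

The factor $\pi^2/2$ for the loss is optimal, but we make no such claim for the distance between the centroids. The best constant there is at most $1+\pi/\sqrt2\approx3.22$, compared with $1+\pi\approx4.14$ in Theorem~\ref{thm:known}, and we have not determined its value.

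\end{document}
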